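# The Statistical Limits of Detecting Manipulation in a Single Election

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Misra and Narahari proposed detecting manipulation instead of preventing it, and asked how often their test accuses honest voters. We study how well *any* test can do. Sincere votes are independent and uniform, a fully informed coalition may then carry out any profitable manipulation, and the test sees all reported ballots of one election. Its advantage is its guaranteed detection rate minus its false alarm rate. The number of voters $n$ tends to infinity first, and then the number of candidates $m$.

We prove that no scoring rule allows an advantage above $1/e$ in this limit, and that plurality and veto attain $1/e$. An explicit parameter of the score vector determines exactly when the advantage vanishes. For $k$-approval with $k\le m/2$, the transition occurs at $k$ of order $m/\log^2m$.

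We also prove an impossibility theorem for every anonymous rule in which opposite ballots cancel and each candidate wins with small probability. This class includes Borda, maximin, ranked pairs, Schulze and Kemeny. Under such a rule, coalitions of $\varepsilon\sqrt n$ voters can overturn all but an $\varepsilon$ fraction of elections, while the distribution of the ballots moves by at most $\varepsilon$ in total variation.

**Keywords:** Computational social choice, voting, manipulation, detection, hypothesis testing

## 1 Introduction

A voting rule turns the rankings reported by $n$ voters into one winner among $m$ candidates. If at least three candidates can win and nobody is a dictator, then some voter can sometimes profit from a false report [Gibbard, 1973; Satterthwaite, 1975]. Computational hardness was proposed as a defence [Bartholdi et al., 1989], but it often fails on typical instances.

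Dey, Misra and Narahari [2014] suggested examining the ballots after the election. They call a group a *coalition of possible manipulators* if it could have held preferences under which the announced result is a profitable manipulation. They show that such groups can often be found efficiently, notably under the Borda rule. We ask how much evidence of manipulation the ballots contain at all.

### 1.1 Related Work

The closest work is that of Dey et al. [2014], also presented in [Dey, 2017]. Its results concern running time, and it leaves the rate of false accusations as a question for future study.

Much is known about how often a random election *can be* manipulated. Friedgut et al. [2008] and Mossel and Rácz [2015] treat single voters. Kim and Roush [1996], Pritchard and Wilson [2009], Mossel et al. [2013], Xia [2023] and de Panafieu et al. [2026] treat coalitions. We use the Gaussian limit that is common in this literature. We also use the familiar observation that manipulators cannot lower the plurality score of the sincere winner. Those results do not control the distribution of the profile *after* manipulation.

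Deviations that preserve the distribution of reports are studied in mechanism design by Rahman [2024]. Smirnov [2024] and Mendelson et al. [2024] ask when adversarial changes to a Gaussian sample are visible. Pydi and Jog [2019] relate adversarial testing to Strassen's theorem, as we do. In our problem, the permitted changes depend on both the old and the new winner. The use of hypercontractivity to show that an election with many possible winners is sensitive to noise is also known; see [Kalai, 2010]. We know of no earlier determination of the best possible performance of a manipulation detector.

### 1.2 Motivation

Under plurality, voters who rank the sincere winner first never join a manipulation. The runner-up after manipulation therefore has at least the score of the sincere winner. An unusually strong runner-up is evidence of manipulation, however carefully the coalition acts.

Under other rules, a coalition can weaken the sincere winner as well as strengthen its own candidate. Doing so may leave other traces, because the coalition can alter only ballots that rank its candidate above the sincere winner. A detector can inspect the frequencies of all $m!$ rankings. To prove that detection is impossible, we must hide the manipulation from all of these statistics simultaneously.

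### 1.3 Contributions

We define the *advantage* of a voting rule as the best gap between a guaranteed detection rate and a false alarm rate (Definition 2). All results assume impartial culture, with $n\to\infty$ before $m\to\infty$. The electorate is fixed: manipulators cannot add or withhold ballots.

- Every sequence of scoring rules has limiting advantage at most $1/e$ (Theorem 1).
- The advantage of a sequence of scoring rules tends to zero if and only if an explicit parameter $\Gamma$ tends to infinity. It tends to $1/e$ if $\Gamma\to0$ (Theorems 2 and 3).
- For every anonymous rule in which opposite ballots cancel and no candidate wins often, small coalitions can overturn almost every election almost invisibly (Theorem 4). Neither neutrality nor monotonicity is needed.

The last result covers Borda, so the efficient test of Dey et al. for that rule accuses almost every honest electorate once coalitions of size $\varepsilon\sqrt n$ are allowed. No other test does appreciably better than guessing.

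| Voting rule | Limiting advantage |
|---|---|
| Plurality, veto, harmonic | $1/e$ |
| $k$-approval, $\min(k,m-k)=o(m/\log^2m)$ | $1/e$ |
| $k$-approval, $\min(k,m-k)=\Theta(m/\log^2m)$ | bounded away from $0$, at most $1/e$ |
| $k$-approval, $\min(k,m-k)=\omega(m/\log^2m)$ | $0$ |
| Borda, maximin, ranked pairs, Schulze, Kemeny | $0$ |
| STV | ? |

*Table 1. Advantage under impartial culture as $n\to\infty$ and then $m\to\infty$. The question mark denotes an open case.*

**Organization.** Section 2 fixes notation and lists the tools we cite. Section 3 defines detection and reduces it to a Gaussian problem. Section 4 proves the results, and Section 5 lists open problems.

## 2 Preliminaries

Let $\mathcal C$ be the set of candidates and $\mathcal L$ the set of rankings. A voting rule is a map $f:\mathcal L^n\to\mathcal C$. It is *anonymous* if it depends only on the numbers $n_\sigma$ of voters reporting each ranking $\sigma$. *Impartial culture* is the uniform distribution $\mu$ on $\mathcal L^n$.

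We write $\bar\sigma$ for the reverse of $\sigma$, $\operatorname{pos}(a)$ for the position of $a$, and $H_{ab}$ for the set of rankings with $a$ above $b$. The function $s_{ab}$ equals $1$ on $H_{ab}$ and $-1$ on $H_{ba}$. We consider two classes of rules.

- **Scoring rules.** Given $\alpha_1\ge\dots\ge\alpha_m$ with $\alpha_1>\alpha_m$, a ballot gives $\alpha_j$ points to its $j$th candidate. The highest total wins, and ties are broken by a fixed order. In $k$-approval, the first $k$ entries are $1$ and the rest are $0$. Plurality has $k=1$ and veto has $k=m-1$. Borda has $\alpha_j=m-j$, and the harmonic rule has $\alpha_j=1/j$.
- **Cancelling rules.** An anonymous rule is *cancelling* if it depends only on the differences $n_\sigma-n_{\bar\sigma}$. This is the fixed-electorate form of the neutral reversal condition of Saari [2003]. Every rule computed from pairwise majority margins is cancelling.

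Give $\mathbb R^{\mathcal L}$ the inner product $\langle u,v\rangle=\mathbb E_\sigma[u(\sigma)v(\sigma)]$, with $\sigma$ uniform. Let $V$ be the subspace of functions with mean zero. A profile $P$ is represented by
$$z_P(\sigma)=\sqrt n\,\Bigl(\frac{m!\,n_\sigma}{n}-1\Bigr),\qquad z_P\in V.$$
Under $\mu$, the vector $z_P$ converges in law to the standard Gaussian measure $\gamma$ on $V$. The local limit theorem holds uniformly on bounded sets.

Let $\Phi$ be the normal distribution function and $\bar\Phi=1-\Phi$. We use the following standard facts. Here $G$ is a standard Gaussian vector in any finite dimension.

**(F1)** The total variation distance between $G+h$ and $G$ is at most $\|h\|$. If $h$ is random and independent of $G$, the squared distance is at most $\mathbb E e^{\langle h,\tilde h\rangle}-1$, where $\tilde h$ is an independent copy of $h$ [Ingster and Suslina, 2003].

**(F2)** If a set has Gaussian measure at least $\Phi(-s)$, its $r$-neighbourhood has measure at least $\Phi(r-s)$ [Borell, 1975]. Hence two sets of measure at least $\beta$, where $\beta\le1/4$, contain points at distance at most $3\sqrt{2\ln(1/\beta)}$.

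**(F3)** If $0\le d\le1$ and $0<\mathbb E d(G)<1$, then $v\mapsto\Phi^{-1}(\mathbb E d(v+G))$ is $1$-Lipschitz [Bakry and Ledoux, 1996].

**(F4)** Let $0\le d\le 1$ and $g(y)=\mathbb E d(e^{-u/2}y+\sqrt{1-e^{-u}}\,G)$. Then $\mathbb E g^2=\sum_k e^{-uk}\|d_k\|_2^2$, where $d_k$ is the Hermite component of degree $k$. Moreover, $\mathbb E g^2\le(\mathbb E d)^{1+\tanh(u/2)}$ [Nelson, 1973].

**(F5)** Let $\nu$ be a Borel probability measure on a Polish space and $R$ a closed relation. The largest mass that a coupling of $\nu$ with itself can give to $R$ is $1-\sup_X(\nu(X)-\nu(R(X)))$, where $X$ ranges over compact sets [Strassen, 1965].

**(F6)** Let $X_1,\dots,X_m$ be independent standard normals. Put $L=\sqrt{2\ln m}$ and define $t_K$ by $m\bar\Phi(t_K)=K$. For fixed $K\ge1$, we have $t_K<L$ and $t_K/L\to1$. The points $L(X_i-t_1)$ converge to a Poisson process of intensity $e^{-x}dx$ [Leadbetter et al., 1983].

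## 3 Problem Formulation

**Definition 1 (Manipulation).** We write $P\to P'$ if $f(P)=a\ne b=f(P')$ and every voter whose ballot differs between the two profiles ranks $b$ above $a$ in $P$. These voters form the *coalition*.

In the terminology of Dey et al., this coalition is a coalition of possible manipulators against $a$ at $P'$.

**Definition 2 (Advantage).** A *detector* is a set $\mathcal A$ of profiles on which an alarm is raised. It *protects* $P$ if every $P'$ with $P\to P'$ belongs to $\mathcal A$. The *advantage* of $f$ is
$$\operatorname{adv}(f)=\max_{\mathcal A}\bigl(\mu\{P:\mathcal A\text{ protects }P\}-\mu(\mathcal A)\bigr).$$

**Definition 3 (Concealment).** A *concealment* is a measure on pairs $P\to P'$ whose two marginals are both at most $\mu$.

### 3.1 Discussion

A profile that cannot be manipulated counts as protected. This convention only strengthens our upper bounds. For scoring rules other than veto, such profiles have vanishing probability as $n\to\infty$ when $m\ge3$ [Kim and Roush, 1996].

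A concealment $\omega$ of mass $\rho$ describes a strategy. At $P$, move to $P'$ with probability $\omega(P,P')/\mu(P)$, and otherwise vote sincerely. This overturns a fraction $\rho$ of elections. The reported profile is within total variation distance $1-\rho$ of $\mu$, which also limits randomized detectors.

**Proposition 1.** *The largest mass of a concealment is $1-\operatorname{adv}(f)$.*

*Proof.* Join sincere profiles to their manipulations in a bipartite graph. The advantage is $\max_X(\mu(X)-\mu(N(X)))$, where $N(X)$ is the neighbourhood of $X$. A concealment is a rescaled fractional matching. The defect form of Hall's theorem gives the claim. ∎

We next pass to large electorates. Fix $m$ and consider anonymous rules $f_n$. Along a subsequence, the law of $(f_n(P),z_P)$ converges weakly to a measure
$$\nu(a,dz)=\varphi_a(z)\gamma(dz),\qquad \varphi_a\ge0,\quad\sum_a\varphi_a=1.$$
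Call $((a,z),(b,z'))$ an *arc* if $a\ne b$ and $z'\ge z$ on $H_{ab}$. Every manipulation gives an arc.

For a finite measure $\omega$ on pairs, with marginals $\omega_1$ and $\omega_2$, define
$$\operatorname{val}(\omega)=|\omega|-|(\omega_1-\nu)^+|-|(\omega_2-\nu)^+|,$$
where $|\cdot|$ denotes total mass. By discarding the excess in each marginal in turn, we can *trim* $\omega$ to a measure of mass at least $\operatorname{val}(\omega)$ with both marginals at most $\nu$.

**Proposition 2.** *Along the subsequence above, the following hold.*

*(a) Suppose a measure on arcs has value greater than $\rho$. Then, for large $n$, the rule $f_n$ has a concealment of mass greater than $\rho$. If the arcs satisfy $\|z-z'\|\le r$ with $r>0$, coalitions of at most $r\sqrt n$ voters suffice.*

*(b) If the rules $f_n$ have concealments whose masses tend to $\rho$, then some measure on arcs has value $\rho$.*

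*Proof.* (a) Trim the measure and replace $z'$ by $z'+\epsilon s_{ab}$. For each pair $a,b$, the marginal of $z'$ has a density. Translation is continuous in $L^1$, so the value changes by $o(1)$ as $\epsilon\to0$. Trim again. Now $z'-z\ge\epsilon$ on $H_{ab}$.

Partition $V$ into parallelepipeds of sup-norm diameter below $\epsilon/2$, and keep finitely many that carry almost all the mass. Suppose the measure gives mass $w>0$ to pairs from $(a,Q)$ to $(b,Q')$. Then every $z\in Q$ and $z'\in Q'$ satisfy $z'\ge z$ on $H_{ab}$.

Draw $P$ from $\mu$ conditioned on $f_n(P)=a$ and $z_P\in Q$. Independently draw target ballot counts from the corresponding conditional law for $(b,Q')$. For each ranking in surplus, choose the required number of its voters uniformly. Assign the missing ballots to these voters uniformly, and call the result $P'$.

Every ranking in surplus lies in $H_{ba}$, so $P\to P'$. The construction is symmetric in the voters, so $P'$ has the conditional law of $\mu$ given $(b,Q')$. Give this joint law weight $(1-\epsilon)w$ and sum over all pairs of cells. By weak convergence, both marginals are at most $\mu$ for large $n$. The number of voters who change is $\frac{\sqrt n}{2}\mathbb E_\sigma|z_P-z_{P'}|$, which is at most $r\sqrt n$ for small $\epsilon$.

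(b) Map the concealments to $(\mathcal C\times V)^2$ and take a weak limit, using tightness. The set of arcs is closed, and domination of the marginals passes to the limit. ∎

## 4 Results

### 4.1 Scoring Rules

Throughout this subsection, $\alpha$ varies with $m$ and $\ell=\ln m$. Implicit constants are absolute, and $o(1)$ refers to $m\to\infty$. We write $\operatorname{avg}$ for an average over the $m$ positions. Normalize $\alpha$ so that $\operatorname{avg}\alpha_j=0$ and $\operatorname{avg}\alpha_j^2=1$.

Let $\alpha^*_j=-\alpha_{m+1-j}$, and put
$$p_j=\frac{j-1}{m-1},\qquad w_j=\min(1,\ell p_j),$$
$$\Gamma_1(\alpha)=\ell\min_{\vartheta\in\mathbb R}\operatorname{avg}\bigl[w_j(\alpha_j-\vartheta)^2\bigr],\qquad \Gamma(\alpha)=\min\{\Gamma_1(\alpha),\Gamma_1(\alpha^*)\}.$$
Thus $\Gamma\le\ell$. The parameter is small when almost all the variation in $\alpha$ occurs very near one end of the ballot.

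Let $\alpha_a\in V$ be the function $\sigma\mapsto\alpha_{\operatorname{pos}(a)}$. In the Gaussian limit, the winner maximizes $\langle\alpha_a,z\rangle$, and ties have probability zero. Propositions 1 and 2 show that $\operatorname{adv}(f_n)$ has a limit as $n\to\infty$, namely
$$A(\alpha)=1-\sup\{\operatorname{val}(\omega):\omega\text{ is a measure on arcs}\}.$$

The map $z^*(\sigma)=-z(\bar\sigma)$ preserves $\gamma$ and sends $\alpha$-scores to $\alpha^*$-scores. It sends an arc from $(a,z)$ to $(b,z')$ to an arc from $(b,z'^*)$ to $(a,z^*)$. Hence
$$A(\alpha)=A(\alpha^*).\tag{1}$$

For the upper bounds, we add to $z$ an independent standard Gaussian coordinate in the constant direction $\mathbf 1$, and extend $\nu$ accordingly. The rule ignores this coordinate. Since $\langle\alpha_a,\alpha_b\rangle=-1/(m-1)$ for $a\ne b$, the vectors
$$e_a=\sqrt{1-1/m}\;\alpha_a+m^{-1/2}\mathbf 1$$
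are orthonormal. The winner maximizes the independent standard normals $\xi_a=\langle e_a,z\rangle$.

Let $S$ be the span of the $e_a$, and let $h^\perp$ be the component of $h$ orthogonal to $S$. Define
$$V_{ba}=\{h\in V:h=0\text{ on }H_{ab}\}.$$
Voters who prefer $b$ to $a$ can make any change in $V_{ba}$. The first lemma shows how they can adjust the two scores separately, and bounds the traces left in $S^\perp$.

**Lemma 1.** *Let $m$ be large. After replacing $\alpha$ by $\alpha^*$ if necessary, there are vectors $u_{ab}\in V_{ba}$ with*
$$u_{ab}=e_b+u_{ab}^\perp+O(m^{-1/2}),\qquad \|u^\perp_{ab}\|\le8.$$
*If $\Gamma\ge1$, there are also vectors $v_{ab}\in V_{ba}$ with*
$$v_{ab}=e_a+v_{ab}^\perp+O(m^{-1/2}),\qquad \|v^\perp_{ab}\|=O(\ell/\sqrt\Gamma).$$
*In that case, for distinct $a,b,b'$,*
$$\langle u^\perp_{ab},u^\perp_{ab'}\rangle=O(m^{-1/2}),\quad \langle u^\perp_{ab},v^\perp_{ab'}\rangle=O(m^{-1/2}),\quad \langle v^\perp_{ab},v^\perp_{ab'}\rangle=O(\ell/\Gamma).$$

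*Proof.* Let $Q_k=\min_\vartheta\sum_{j\le k}(\alpha_j-\vartheta)^2$, which is nondecreasing in $k$. Put $k_0=\lceil2m/3\rceil$ and $Q=Q_{k_0}$. Let $Q^*$ be the corresponding quantity for the last $k_0$ entries.

These two blocks share at least $m/3$ entries. Their means $\vartheta$ and $\vartheta^*$ therefore satisfy $\frac m3(\vartheta-\vartheta^*)^2\le2(Q+Q^*)$. It follows that
$$m\le\sum_j(\alpha_j-\vartheta)^2\le Q+2Q^*+\tfrac{2m}{3}(\vartheta-\vartheta^*)^2\le 5Q+6Q^*.$$
Replacing $\alpha$ by $\alpha^*$ if necessary, we may assume that $Q\ge m/11$.

Define $u_0$ to be zero on $H_{ab}$. On $H_{ba}$, let it equal $\alpha_{\operatorname{pos}(b)}$ minus the mean of $\alpha$ over the positions above $a$. Then
$$\mathbb E[u_0\mid\operatorname{pos}(a)]=0,\qquad \langle u_0,\alpha_b\rangle=\|u_0\|^2=\frac{\sum_{k<m}Q_k}{m(m-1)}\ge\frac1{50}.$$
Put $u_{ab}=u_0/\langle u_0,e_b\rangle$. Its norm is at most $8$, and it is orthogonal to $e_a$.

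Now let $\vartheta$ attain the minimum in $\Gamma_1=\Gamma_1(\alpha)$, and put $\psi_j=w_j(\alpha_j-\vartheta)$. Then $\psi_1=0$ and $\operatorname{avg}\psi_j=0$. Let $v_0$ equal $\psi_{\operatorname{pos}(a)}/p_{\operatorname{pos}(a)}$ on $H_{ba}$ and zero elsewhere. Since $w_j\le1$ and $w_j\le\ell p_j$, we have
$$\mathbb E[v_0\mid\operatorname{pos}(a)]=\psi_{\operatorname{pos}(a)},\quad \langle v_0,\alpha_a\rangle=\Gamma_1/\ell,\quad \operatorname{avg}\psi_j^2\le\Gamma_1/\ell,\quad\|v_0\|^2\le\Gamma_1.$$
Put $v_1=v_0/\langle v_0,e_a\rangle$ and $v_{ab}=v_1-\langle v_1,e_b\rangle u_{ab}$. Then $\langle v_{ab},e_a\rangle=1$ and $\langle v_{ab},e_b\rangle=0$. As $\Gamma_1\ge\Gamma$,
$$\|v_{ab}\|=O(\ell/\sqrt\Gamma),\qquad \bigl\|\mathbb E[v_{ab}\mid\operatorname{pos}(a)]\bigr\|=O(\sqrt{\ell/\Gamma}).$$

Every $h\in V$ satisfies $\sum_c\langle h,e_c\rangle=0$. By symmetry, both $u_{ab}$ and $v_{ab}$ have inner product $-1/(m-2)$ with every $e_c$ for $c\notin\{a,b\}$. This proves the stated decompositions.

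Finally, let each of $h$ and $k$ denote either the family $u$ or the family $v$. Write $\bar h$ and $\bar k$ for their conditional means given $\operatorname{pos}(a)$. The vectors depend only on the two positions, so $\sum_{b'\ne a}k_{ab'}=(m-1)\bar k$. Symmetry gives
$$\langle h_{ab},k_{ab'}\rangle=\frac{(m-1)\langle\bar h,\bar k\rangle-\langle h_{ab},k_{ab}\rangle}{m-2}.$$
Use $\bar u=0$ and the norm bounds above, and subtract the inner products of the components in $S$. Since $1\le\Gamma\le\ell$, the three estimates follow. ∎

The next lemma absorbs the small errors in these decompositions.

**Lemma 2.** *Let $\omega$ be a measure on pairs $((a,z),(b,z'))$ such that $a\ne b$ and $z'-z$ lies within $m^{-1/3}$ of $V_{ba}$. Then $A(\alpha)\le1-\operatorname{val}(\omega)+o(1)$.*

*Proof.* Trim $\omega$. Choose $h$ with $\|h\|\le m^{-1/3}$ and $z'+h-z\in V_{ba}$. With $\epsilon=m^{-1/4}$ and a fresh standard Gaussian $G$, put
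$$Z=\sqrt{1-\epsilon^2}\,z+\epsilon G,\qquad Z'=\sqrt{1-\epsilon^2}\,(z'+h)+\epsilon G.$$
Then $Z'-Z\in V_{ba}$. By (F1), including $h$ changes the second marginal by at most $m^{-1/12}$ in total variation.

The noise operation preserves the standard Gaussian measure. It also preserves the winner with probability $1-o(1)$. Indeed, the top two scores differ by order $1/L$ by (F6), whereas all the added scores are $O(\epsilon L)$ with high probability. Both marginals therefore exceed $\nu$ by only $o(1)$. Projecting onto $V$ gives a measure on arcs with the required value. ∎

**Theorem 1.** *For every sequence of scoring vectors, $\limsup_{m\to\infty}A(\alpha)\le1/e$.*

*Proof.* By (1), we may use the orientation in Lemma 1. Fix $K\ge1$ and write $t=t_K$ and $U(x)=m\bar\Phi(x)$.

We first construct a measure on pairs of score vectors. For each ordered pair $a\ne b$, draw independent standard normals $x,y,y'$ and $\xi_c$ for $c\notin\{a,b\}$. Set
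$$(\xi_a,\xi_b)=(x,y),\qquad(\xi'_a,\xi'_b)=(x,y'),\qquad\xi'_c=\xi_c.$$
Restrict to the event that $y'>x>y>t$ and $x$ exceeds every other $\xi_c$. Multiply by the weight $\frac mK\min(1,1/U(x))$, and sum over $a,b$. The winner is $a$ at $\xi$ and $b$ at $\xi'$.

At $\xi'$, candidate $a$ must be the runner-up. Integrating out $y$ shows that the second marginal has Gaussian density
$$\min(1,1/U(x))\,(1-U(x)/K)^+\le1.$$
Let $M$ count the scores above $t$. Integrating out $y'$ and summing over $b$ shows that the first marginal has density
$$\min(1,U(\max\xi))\,\frac{(M-1)^+}{K}.$$
The variable $M$ is binomial with mean $K$, so the last factor is within $O(K^{-1/2})$ of $1$ in $L^1$. Also, $U(\max\xi)$ converges to a standard exponential variable $E$, and $\mathbb E\min(1,E)=1-1/e$. The measure on scores therefore has value at least $1-1/e-O(K^{-1/2})-o(1)$.

By (F6), we lose only $o(1)$ by requiring $y'-y\le\ell^{-1/4}$. Draw a standard Gaussian $G^\perp$ in $S^\perp$, and put
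$$z'=\sum_c\xi'_ce_c+G^\perp,\qquad z=\sum_c\xi_ce_c+G^\perp-(y'-y)u^\perp_{ab}.$$
By (F1), the shift in $S^\perp$ costs $o(1)$ in value. Moreover, $z'-z$ is within $O(m^{-1/2})$ of $(y'-y)u_{ab}\in V_{ba}$. Apply Lemma 2 and let $K\to\infty$. ∎

That construction leaves the old winner in second place. Hiding it requires a larger change, which we disguise by choosing the new winner from polynomially many candidates.

**Theorem 2.** *If $\Gamma(\alpha)\to\infty$, then $A(\alpha)\to0$.*

*Proof.* Use the orientation in Lemma 1, and keep $K,t,U,M$ as above. Put
$$\eta=10^{-3},\qquad t_*=(1-\eta)L,\qquad q=\bar\Phi(t_*).$$
Then $mq=m^{2\eta-\eta^2-o(1)}$. Let $M_*$ count the scores above $t_*$.

For each $a\ne b$, draw independent standard normals $x,y,y_*$ and the other $m-2$ scores. Set
$$(\xi_a,\xi_b)=(x,y_*),\qquad(\xi'_a,\xi'_b)=(y,x),$$
and leave the other scores unchanged. Restrict to the event that $x$ is the largest of all these variables and
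$$y>t,\qquad y_*>t_*,\qquad x\le t+K/L.$$
Multiply by $1/(Kq)$ and sum over $a,b$.

In each marginal, $x$ is the maximum score. On $t<x\le t+K/L$, the two marginal densities are respectively
$$\frac{M_*-1}{mq}\Bigl(1-\frac{U(x)}K\Bigr)\qquad\text{and}\qquad\frac{M-1}{K}\Bigl(1-\frac{\bar\Phi(x)}q\Bigr).$$
Outside that interval they vanish. The maximum lies outside the interval with probability at most $(K+1)e^{-K}+o(1)$. Binomial concentration now shows that both densities are within $O(K^{-1/2})+o(1)$ of $1$ in $L^1$.

With $G^\perp$ as before, put
$$z'=\sum_c\xi'_ce_c+G^\perp,\qquad z=\sum_c\xi_ce_c+G^\perp+h,$$
where
$$h=(x-y)v^\perp_{ab}-(x-y_*)u^\perp_{ab}.$$
By Lemma 1, $z'-z$ is within $O(Lm^{-1/2})$ of $(y-x)v_{ab}+(x-y_*)u_{ab}\in V_{ba}$.

It remains to show that $h$ is invisible in the first marginal. We have $0\le x-y\le K/L$ and $0\le x-y_*\le2\eta L$. Since $\Gamma\to\infty$, Lemma 1 gives
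$$\|h\|\le16\eta L+o(L)\le17\eta L.$$
Condition on $\xi$. Candidate $b$ is then uniform among $M_*-1$ candidates. Outside a set of mass $o(1)$, this number is at least $m^\eta$.

For two independent draws $h,\tilde h$ that use different candidates $b$, Lemma 1 gives
$$|\langle h,\tilde h\rangle|=O\bigl(K^2/\Gamma+K\ell m^{-1/2}\bigr)=o(1).$$
Accounting also for draws with the same candidate, we obtain
$$\mathbb E e^{\langle h,\tilde h\rangle}-1\le o(1)+m^{-\eta}m^{578\eta^2}=o(1).$$
By (F1), the conditional law of $G^\perp+h$ is within $o(1)$ of the standard Gaussian law. Lemma 2 gives $A(\alpha)\le O(K^{-1/2})+o(1)$. Let $K\to\infty$. ∎

We now construct detectors for the remaining scoring rules.

**Theorem 3.** *If $\Gamma(\alpha)$ is bounded, then $\liminf_{m\to\infty}A(\alpha)>0$. If $\Gamma(\alpha)\to0$, then $A(\alpha)\to1/e$.*

*Proof.* By (1), assume that $\Gamma=\Gamma_1(\alpha)$, and let $\vartheta$ attain its minimum. Define $\beta_j=(\alpha_j-\vartheta)^+$ when $w_j<1$, and $\beta_j=0$ otherwise. We claim that
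$$\operatorname{avg}(p_j\beta_j^2)\le\Gamma/\ell^2,\qquad \operatorname{avg}(\alpha_j-\vartheta-\beta_j)^2\le2\Gamma/\ell.\tag{2}$$
The first inequality follows from the definition of $\Gamma_1$. In the second, positions with $w_j=1$ contribute at most $\Gamma/\ell$. Any other nonzero term has $\alpha_j<\vartheta$. By monotonicity, it is no larger than any term with $w_i=1$. At least half the positions have $w_i=1$ for large $m$, which proves (2).

Write $\beta_a(\sigma)=\beta_{\operatorname{pos}(a)}$. For $z\in V$, define
$$\zeta_a=\langle\beta_a,z\rangle,\qquad r_{ab}=\langle\mathbf 1_{H_{ba}}\beta_a,z\rangle,\qquad\Delta=3\sqrt{\Gamma/\ell}.$$
By (2), $r_{ab}$ has variance at most $\Gamma/\ell^2$. A union bound shows that all $|r_{ab}|\le\Delta$ with probability $1-o(1)$.

For a threshold $T$, raise an alarm if some $|r_{ab}|>\Delta$, or if some losing candidate has $\zeta_a\ge T$. The quantity
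$$\zeta_a-r_{ab}=\langle\mathbf 1_{H_{ab}}\beta_a,z\rangle$$
cannot decrease along an arc from $a$ to $b$, because $\beta\ge0$. Suppose all $|r_{ab}|\le\Delta$ and the winner has $\zeta_a\ge T+2\Delta$. Then every outgoing arc triggers the alarm. Applying this observation to a trimmed measure on arcs gives
$$A(\alpha)\ge\Pr(\text{the winner has }\zeta\ge T+2\Delta)-\Pr(\text{some loser has }\zeta\ge T)-o(1).\tag{3}$$

Write $\beta-\operatorname{avg}\beta=\rho_1\alpha+\rho_2\chi$, where $\chi$ is centred, normalized and orthogonal to $\alpha$, and $\rho_2\ge0$. By (2), both $|1-\rho_1|$ and $\rho_2$ are at most $\sqrt{2\Gamma/\ell}$.

Comparing covariances, the pairs $(\langle\alpha_a,z\rangle,\langle\chi_a,z\rangle)$ have the joint law of
$$\sqrt{\tfrac m{m-1}}\,(X_a-\bar X,\;Y_a-\bar Y),$$
where all $X_a,Y_a$ are independent standard normals and bars denote averages. Thus the winner maximizes $X_a$. With high probability, $\zeta_a=\rho_1X_a+\rho_2Y_a+o(1/L)$ uniformly in $a$.

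Take $T=\rho_1t_1+\tau/L$ for a fixed $\tau$. Pass to a subsequence on which $L\rho_2\to s$ and $L\Delta\to d$; both sequences are bounded. Let $x_1>x_2>\cdots$ be the Poisson process in (F6), with independent normal marks $Y_i$. The right side of (3) tends to
$$\Pr(x_1+sY_1\ge\tau+2d)-\Pr(\exists i\ge2:x_i+sY_i\ge\tau).\tag{4}$$
To justify ignoring very low points in this limit, note that the intensity of $L(X_a-t_1)$ is at most $2e^{|x|}$. The chance that a point $x<-R$ crosses the threshold has a uniform Gaussian tail in $x$. The total contribution of these points therefore vanishes as $R\to\infty$.

If $\Gamma\to0$, then $s=d=0$. At $\tau=0$, expression (4) equals $(1-1/e)-(1-2/e)=1/e$. Theorem 1 supplies the matching upper bound.

In general, for $\tau\ge0$, the first term of (4) is at least $\frac12\Pr(x_1\ge\tau+2d)\ge\frac14e^{-\tau-2d}$. The second is at most
$$\int e^{-x}(1-e^{-e^{-x}})\Pr(x+sY\ge\tau)\,dx\le\tfrac12e^{-2\tau+2s^2}.$$
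For large $\tau$, their difference is positive, uniformly over bounded $s$ and $d$. ∎

Applying Theorems 2 and 3 to subsequences shows that $A(\alpha)\to0$ exactly when $\Gamma(\alpha)\to\infty$.

**Corollary 1.** *Plurality, veto and the harmonic rule have $A\to1/e$. For $k$-approval, put $k'=\min(k,m-k)$. Then $A\to0$ if and only if $k'\log^2m/m\to\infty$, and $A\to1/e$ if $k'\log^2m/m\to0$.*

*Proof.* For the harmonic rule, taking $\vartheta=0$ before normalization gives $\Gamma=O(\ell^3/m)$.

For $k$-approval, (1) lets us assume $k\le m/2$. Put $W=\sum_{j\le k}w_j$ and $W'=\sum_{j>k}w_j$. Then
$$\Gamma_1(\alpha)=\frac{\ell\,WW'}{(W+W')\,k(1-k/m)}\asymp\min\Bigl(\ell,\frac{(k-1)\ell^2}{m}\Bigr).$$
The same calculation with reversed weights gives $\Gamma_1(\alpha^*)\asymp\ell$. Apply Theorems 2 and 3. ∎

### 4.2 Cancelling Rules

Split $V$ orthogonally into the odd functions $O=\{x:x(\bar\sigma)=-x(\sigma)\}$ and the even functions of mean zero. For $x\in O$, write $N_{ab}(x)=\langle s_{ab},x\rangle$. This is the normalized majority margin of $a$ over $b$.

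For a sequence of cancelling rules, each limiting density $\varphi_a$ depends only on the odd part of $z$. To see this, approximate any even $v\in V$ by changes of ballot counts that preserve $n$ and all differences $n_\sigma-n_{\bar\sigma}$. These changes preserve the winner. The local limit theorem then gives $\varphi_a(z+v)=\varphi_a(z)$ almost everywhere.

We write $\nu_O$ for the induced probability measure on $\mathcal C\times O$. For $r>0$, let $R_r$ be the closed relation consisting of pairs $((a,x),(b,x'))$ such that
$$a\ne b,\qquad\|x-x'\|\le r,\qquad N_{ab}(x')\ge N_{ab}(x).$$
The first lemma shows that a coalition can imitate any such move.

**Lemma 3.** *Suppose a measure on $R_r$ has mass $\rho$ and both marginals at most $\nu_O$. Then there is a measure on arcs of value at least $\rho-r$, supported on $\|z-z'\|\le2r$.*

*Proof.* Write $x'-x=\lambda s_{ab}+h$, where $\lambda\ge0$ and $h\perp s_{ab}$. The pointwise product $s_{ab}h$ is even, has mean zero, and has norm at most $r$. Draw a standard Gaussian $G$ in the even part of $V$, and put
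$$z=x+G,\qquad z'=x'+G-s_{ab}h.$$
On $H_{ab}$, we have $z'-z=\lambda\ge0$. Also, $\|z'-z\|\le2r$. The first marginal is at most $\nu$. By (F1), the second exceeds $\nu$ by at most $r$. ∎

We will show that every set of substantial measure contains a pair in $R_r$. For this purpose, we reveal most of the randomness in the election. Many candidates must remain in contention, but their winning probabilities must be large enough for Gaussian concentration to apply.

**Lemma 4.** *Let $j$ be a sufficiently large integer, and put $\lambda=2^j$, $\delta=j^{-2}$ and $\kappa=\delta^4$. Suppose Borel functions $d_a:O\to[0,1]$, indexed by at most $e^{2\lambda}$ candidates, satisfy*
$$\sum_a d_a\le1,\qquad\mathbb E d_a\le e^{-\lambda},\qquad\sum_a\mathbb E d_a\ge\delta.$$
*After possibly restricting each $d_a$ to a Borel subset, there are $t\in(0,1)$, $\kappa'>0$ and $y\in O$ such that $t\ln(1/\kappa')\le3/j$ and*
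$$\sum_{a:\ \kappa'\le g_a(y)\le\kappa}g_a(y)\ge\delta/4,\qquad\text{where }g_a(y)=\mathbb E d_a(\sqrt{1-t}\,y+\sqrt t\,G).$$

*Proof.* Write $t=1-e^{-u}$. Let $y$ and $G$ be independent standard Gaussians, and put $x=\sqrt{1-t}\,y+\sqrt t\,G$. Define $B(u)=\sum_a\mathbb E g_a(y)^2$. Then
$$\mathbb E\sum_a g_a\mathbf 1[g_a>\kappa]\le B(u)/\kappa.\tag{5}$$
We use one of the two scales $u_0=1/(j\lambda)$ and $u_1=j/\lambda$. By (F4), for large $j$,
$$B(u_1)\le e^{-\lambda\tanh(u_1/2)}\le e^{-j/3}\le\kappa\delta/8.\tag{6}$$
At scale $u_1$, put $h_a(x)=\mathbb E[g_a(y)\mid x]$ and $\theta=(\kappa\delta/8)^{j^2}$. There are two cases.

*Case 1: $\sum_a\mathbb E\,d_a\mathbf 1[h_a\le\theta]\ge\delta/2$.* Restrict $d_a$ to $\{h_a\le\theta\}$. For the restricted functions,
$$B(u_1)=\sum_a\mathbb E[d_a(x)g_a(y)]\le\theta.$$
By (F4), $B(u)=\sum_kW_ke^{-uk}$ with $W_k\ge0$ and $\sum_kW_k\le1$. Hölder's inequality gives
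$$B(u_0)\le B(u_1)^{u_0/u_1}\le\kappa\delta/8.$$
Use scale $u_0$ and $\kappa'=e^{-3\lambda}$. By (5), terms with $g_a>\kappa$ contribute at most $\delta/8$ in expectation. Terms with $g_a<\kappa'$ contribute at most $e^{-\lambda}\le\delta/8$. At least $\delta/4$ remains, and $t\ln(1/\kappa')\le3/j$.

*Case 2: $\sum_a\mathbb E\,d_a\mathbf 1[h_a>\theta]\ge\delta/2$.* Keep the original functions, and use scale $u_1$ and $\kappa'=e^{-j^3}$. Fix $a,x$ with $h_a(x)>\theta$. Given $x$, the vector $y$ is Gaussian with covariance $tI$. By (F3), $\Phi^{-1}(g_a(y))$ is therefore a $1$-Lipschitz function of a standard Gaussian.

Define $s$ by $\Phi(-s)=\theta/2$, so that $s=O(j\sqrt{\ln j})$. With conditional probability at least $\theta/2$, we have $g_a(y)>\theta/2$. By (F2), with conditional probability at least $\Phi(1)>3/4$,
$$g_a(y)\ge\Phi(-2s-1)\ge\kappa'.$$
Consequently,
$$\mathbb E\sum_a g_a(y)\mathbf 1[g_a(y)\ge\kappa']=\mathbb E\sum_a d_a(x)\mathbf 1[g_a(y)\ge\kappa']\ge3\delta/8.$$
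By (5) and (6), removing terms with $g_a>\kappa$ leaves at least $\delta/4$. Also, $t\ln(1/\kappa')\le j^4/2^j\le3/j$.

In either case, some $y$ attains at least the expected value. ∎

**Lemma 5.** *For all $r,\delta_0>0$, there is $\kappa_0>0$, independent of $m$, with the following property. If $\mathbb E\varphi_a\le\kappa_0$ for every $a$, then every Borel set $D\subseteq\mathcal C\times O$ with $\nu_O(D)\ge\delta_0$ contains a pair in $R_r$.*

*Proof.* Put $d_a(x)=\varphi_a(x)\mathbf 1[(a,x)\in D]$. Assign $a$ to class $j$ if
$$e^{-2^{j+1}}<\mathbb E d_a\le e^{-2^j}.$$
When $\kappa_0$ is small, only classes with large $j$ occur. Since $\sum_j j^{-2}$ converges, some class $j$ has total mass at least $j^{-2}$. Apply Lemma 4 to this class.

Let $J=\{a:\kappa'\le g_a(y)\le\kappa\}$, so that $|J|\le1/\kappa'$. Abbreviate $g_a=g_a(y)$ and $\tilde d_a(G)=d_a(\sqrt{1-t}\,y+\sqrt t\,G)$. For distinct $a,b\in J$, choose $\theta_{ab}$ so that
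$$\mathbb E\bigl[\tilde d_a(G)\,\mathbf 1[N_{ab}(G)\le\theta_{ab}]\bigr]=\kappa'^3.$$
This is possible because $N_{ab}(G)$ has no atoms and $g_a\ge\kappa'$.

Suppose first that $\theta_{ab}+\theta_{ba}\le0$ for some pair. The sets
$$\{\tilde d_a>0,\ N_{ab}\le\theta_{ab}\}\qquad\text{and}\qquad\{\tilde d_b>0,\ N_{ab}\ge-\theta_{ba}\}$$
each have measure at least $\kappa'^3$. By (F2), they contain points $G$ and $G'$ at distance at most $3\sqrt{6\ln(1/\kappa')}$. The corresponding points $(a,x),(b,x')\in D$ satisfy
$$N_{ab}(x')\ge N_{ab}(x),\qquad\|x-x'\|\le3\sqrt{18/j}\le r,$$
provided $j$ is large. This is the required pair.

It remains to rule out the possibility that $\theta_{ab}+\theta_{ba}>0$ for all pairs. In that case, at least one threshold in each pair is positive. A union bound gives, for every $a\in J$,
$$\Pr\bigl(N_{ab}(G)>\theta_{ab}\text{ for all }b\in J\setminus\{a\}\bigr)\ge g_a-|J|\kappa'^3\ge g_a/2.\tag{7}$$

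For fixed $a$, the margins $N_{ab}(G)$ have variance $1$ and pairwise covariance $1/3$. Thus the probability that $i$ specified margins are all positive is
$$q_i=\mathbb E(1-\pi)^i,\qquad\pi=\Phi(-X/\sqrt2),$$
where $X$ is standard normal. We have $(1-\pi)^i\le(i\pi)^{-3/2}$ for $i\ge1$, and $\mathbb E\pi^{-3/2}<\infty$. Hence $q_i=O(i^{-3/2})$.

Order $J$ by decreasing $g_a$. Among its first $k$ members, some candidate has positive thresholds against at least $\lfloor k/2\rfloor$ others. By (7), the $k$th largest $g_a$ is at most $2q_{\lfloor k/2\rfloor}$. Therefore
$$\frac\delta4\le\sum_{a\in J}g_a\le\sum_{k\ge1}\min\bigl(\kappa,2q_{\lfloor k/2\rfloor}\bigr)=O(\kappa^{1/3})=O(\delta^{4/3}).$$
This is impossible for large $j$. ∎

**Theorem 4.** *For every $\varepsilon>0$, there is $\kappa_0>0$ such that the following holds for every $m$ and all $n\ge n_0(m,\varepsilon)$. Let $f$ be an anonymous cancelling rule under which each candidate wins with probability at most $\kappa_0$ under impartial culture. Then $f$ has a concealment of mass at least $1-\varepsilon$ whose coalitions have at most $\varepsilon\sqrt n$ voters. In particular, $\operatorname{adv}(f)\le\varepsilon$.*

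*Proof.* Take $\kappa_0$ from Lemma 5 with $r=\delta_0=\varepsilon/3$. Suppose that, for some $m$, there are counterexamples with arbitrarily large $n$. Pass to a subsequence with limit $\nu$.

For any compact $X\subseteq\mathcal C\times O$, the Borel set $X\setminus R_r(X)$ contains no pair in $R_r$. Lemma 5 gives
$$\nu_O(X)-\nu_O(R_r(X))\le\nu_O(X\setminus R_r(X))<\delta_0.$$
By (F5), some coupling of $\nu_O$ with itself gives $R_r$ mass at least $1-\delta_0$. Restrict this coupling to $R_r$ and apply Lemma 3. We obtain a measure on arcs of value at least $1-2\varepsilon/3$, supported on $\|z-z'\|\le2\varepsilon/3$.

Proposition 2(a) now gives the required concealment for all large $n$ in the subsequence, a contradiction. The bound on the advantage follows from Proposition 1. ∎

**Corollary 2.** *Fix $\varepsilon>0$, and consider Borda, maximin, ranked pairs, Schulze or Kemeny, with ties broken by a fixed order. For all sufficiently large $m$, and then all sufficiently large $n$, the advantage is at most $\varepsilon$. Moreover, under impartial culture, at least a $1-\varepsilon$ fraction of sincere profiles contain a coalition of possible manipulators of size at most $\varepsilon\sqrt n$.*

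*Proof.* These rules depend only on majority margins, so they are cancelling. Their ties lie on finitely many proper hyperplanes and have vanishing probability as $n\to\infty$. By symmetry, each candidate wins with probability $1/m+o(1)$, so Theorem 4 applies.

Every profile in the support of the concealment's second marginal contains a coalition of the stated size. That marginal is at most $\mu$ and has mass at least $1-\varepsilon$. ∎

## 5 Conclusion

Under impartial culture, with many candidates and a much larger electorate, we have determined which scoring rules leave statistical evidence of manipulation in one election. The best advantage that any scoring rule offers is $1/e$. Cancelling rules with no frequent winner leave asymptotically no evidence, even when almost every election is overturned. Borda belongs to this class, although its possible manipulators are easy to compute.

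Our results are asymptotic, and we have not proved the bound $1/e$ for all anonymous and neutral rules. We conjecture that it holds for them, with STV as a natural first case. It would also be useful to find the exact advantage when $\Gamma$ tends to a positive constant, and to treat correlated preferences and coalitions with limited information.
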